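# Shapley from Preference Banzhaf: Exact Linear Reconstruction Takes $(1+o(1))\,d/\log_2 d$ Terms in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference Banzhaf generalizes the weighted Banzhaf value by giving each of the $d$ features its own probability of joining a coalition. We measure how much this adds by counting the Preference Banzhaf values needed to express the Shapley value as a linear combination. Both the probabilities and the real coefficients may depend on the game. If each term uses one probability for all features, the worst case is $\lceil d/2\rceil$ terms. We prove that with feature-wise probabilities it is $(1+o(1))\,d/\log_2 d$. There are monotone games in which every combination of slightly fewer terms is almost uncorrelated with the Shapley value. For games with values in $[0,1]$ and coordinate-wise error $\epsilon\le d^{-12}$, the worst case is $\Theta(\min\{\sqrt{d\log(1/\epsilon)},\,d/\log d\})$ terms. These results concern the existence of representations, not the cost of finding them.

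## 1 Introduction

Game-theoretic feature attribution explains a prediction by treating the features $N=\{1,\dots,d\}$ as players and the masked model as a game $v:2^N\to\mathbb R$. Its two standard tools are the Shapley value [1, 2] and the Banzhaf value [3]. Both average a feature's marginal contributions, but they weight the coalitions differently.

Preference Banzhaf [4] makes these weights adjustable. Feature $j$ joins independently with probability $w_j$, and feature $i$ receives

$$\psi_i(w)=\sum_{S\subseteq N\setminus i}\ \prod_{j\in S}w_j\prod_{j\notin S\cup i}(1-w_j)\,[v(S\cup i)-v(S)].\tag{1}$$

A common probability $w=t\mathbf 1$ gives the weighted Banzhaf value [5]. The authors of [4] name two ways to improve their index: optimize $w$ for a given objective, and go beyond one fixed $w$ to cover more kinds of explanation.

We ask how far these two steps can go when the target is the Shapley value $\phi$. By Owen's formula [6],

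$$\phi=\int_0^1\psi(t\mathbf 1)\,dt.\tag{2}$$

The integrand has degree less than $d$, so Gauss–Legendre quadrature writes $\phi$ as an average of $\lceil d/2\rceil$ weighted Banzhaf values.

One might expect feature-wise probabilities to do much better. A preference vector has $d$ free parameters and $\phi$ has $d$ coordinates, so a few preferences tuned to the game could plausibly suffice. We show that the worst-case saving is a logarithmic factor, and we find its constant. Our contributions are the following.

- **Upper bound.** In every game, $\phi$ is a linear combination of $(1+o(1))\,d/\log_2 d$ Preference Banzhaf values. The coefficients sum to one but may be negative.
- **Matching example.** There are monotone games in which every linear combination of $(1-o(1))\,d/\log_2 d$ such values has arbitrarily small correlation with $\phi$.
- **Finite precision.** For games with values in $[0,1]$, we determine the worst-case number of terms up to a constant factor at every error $\epsilon\le d^{-12}$. When $\log d\ll\log(1/\epsilon)\ll d/\log^2d$, Gauss–Legendre quadrature is optimal up to a factor $1+o(1)$, even against game-dependent feature-wise probabilities.

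## 2 Related Work

### 2.1 Banzhaf and Shapley Attributions

The index (1) is the gradient of Owen's multilinear extension [6]. Marichal and Mathonet [7] obtain it from weighted least squares, and it is also known as a multinomial probabilistic value [8]. The paper [4] applies it to model explanation and bounds the sampling error of a regression estimator at a given $w$. Karczmarz et al. [9] find that Banzhaf and Shapley attributions are often close in practice.

Several algorithms use the link between gradients and Shapley values. Okhrati and Lipani [10] sample along the diagonal in (2). Li, Yu and Low [11] compute Beta Shapley values of trees from gradients of the multilinear extension. Uribarri and Matakos [12] study the cost of exact Shapley values in terms of interaction order. For the number of Preference Banzhaf values in an exact representation, we know of no earlier general bound below $\lceil d/2\rceil$, and of no lower bound that allows game-dependent feature-wise probabilities.

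### 2.2 Rank and Dimension Counting

Our count is the rank of a point with respect to a parametrized set. Generic ranks are classically computed by adding tangent spaces, following Terracini. Blekherman and Teitler [13] show that the maximum rank is at most twice the generic rank, including over the reals. Our upper bound builds on their argument and avoids the factor two by using linear relations that all multi-affine maps satisfy. It also uses a standard differentiation argument from the theory of generalized Wronskians.

The lower bounds combine parameter counting with a Chebyshev version of Kronecker substitution. The passage to finite precision follows Warren [14]. The quadrature estimate is the classical Bernstein-ellipse argument [15].

## 3 Method

### 3.1 Definition

A map is *multi-affine* if it is affine in each variable separately. A game $v$ has a unique multi-affine extension $F$ with $F(\mathbf 1_S)=v(S)$, and $\psi=\nabla F$. The game is *monotone* if $S\subseteq T$ implies $v(S)\le v(T)$.

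A *$k$-term combination* is a vector

$$\hat\phi=\sum_{j=1}^k c_j\,\psi(w^j),\qquad c_j\in\mathbb R,\quad w^j\in[0,1]^d.\tag{3}$$

The $c_j$ and $w^j$ may be chosen with full knowledge of $v$. Let $R_d(\epsilon)$ be the least $k$ such that every game $v:2^N\to[0,1]$ has a $k$-term combination with $\|\hat\phi-\phi\|_\infty\le\epsilon$.

Asymptotic statements refer to $d\to\infty$, and $a\ll b$ means $a/b\to0$. The implied constants in the theorems are absolute.

### 3.2 Exact Reconstruction with Feature-wise Probabilities

**Theorem 1. Shapley as a Short Combination.** *Let $W\subseteq(0,1)^d$ be nonempty and open. In every game, $\phi$ equals a $k$-term combination with all $w^j\in W$, with $\sum_jc_j=1$, and with*

$$k\le\left(1+O\!\left(\frac{(\log\log d)^2}{\log d}\right)\right)\frac{d}{\log_2d}.$$

The proof builds a short combination that equals zero and whose differential is surjective. Perturbing it reaches every small vector, and rescaling the coefficients then reaches every vector. Multi-affinity lets each term contribute about $\log_2d$ new directions to the differential. Appendix B.1 gives the details.

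### 3.3 A Matching Example

Let $\Pi$ subtract from a vector the mean of its coordinates. The next theorem bounds the Pearson correlation between $\hat\phi$ and $\phi$.

**Theorem 2. Shorter Combinations Can Be Uncorrelated with Shapley.** *There is a constant $C$ such that the following holds for all large $d$ and all $\delta\in(0,1)$. Some monotone game $v:2^N\to[0,1]$ has $\Pi\phi\ne0$ and satisfies*

$$|\langle\Pi\hat\phi,\Pi\phi\rangle|\le\delta\,\|\Pi\hat\phi\|_2\,\|\Pi\phi\|_2$$

*for every $k$-term combination $\hat\phi$ with*

$$k\le\left(1-\frac{C}{\sqrt{\log d}}\right)\frac d{\log_2d}.$$

The proof is in Appendix B.2. Together, Theorems 1 and 2 give

$$R_d(0)=(1+o(1))\,\frac{d}{\log_2d}.$$

Thus, in the worst case, reaching any fixed positive correlation takes asymptotically as many terms as exact reconstruction.

Both proofs remain valid if $dt$ in (2) is replaced by a probability measure on $[0,1]$ with infinite support. They therefore also cover Beta Shapley values [16].

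### 3.4 Convergence to the Shapley Value

Correlation ignores scale, and in the games of Theorem 2 the Shapley values of different features are extremely close. We therefore also measure error against the range of the game.

**Theorem 3. Number of Terms at Finite Precision.** *Let*

$$K=\sqrt{\tfrac d2\ln(1/\epsilon)},\qquad K^*=\frac d{\log_2d}.$$

*(a) Uniformly for $0<\epsilon\le d^{-12}$, we have $R_d(\epsilon)=\Theta(\min\{K,K^*\})$.*

*(b) If $\ln d\ll\ln(1/\epsilon)\ll d/\log^2d$, then $R_d(\epsilon)=(1+o(1))K$. Gauss–Legendre quadrature of (2) attains this bound.*

*(c) If $d/\log^2d\ll\ln(1/\epsilon)$, then $R_d(\epsilon)=(1+o(1))K^*$.*

*All three lower bounds hold for monotone games.*

The proof is in Appendix B.3. Gauss–Legendre quadrature uses common probabilities, has positive coefficients, and does not depend on the game. In the range of part (b), dropping all three restrictions does not even improve the leading constant.

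## 4 Examples

### 4.1 Common Probabilities

The saving in Theorem 1 requires feature-wise probabilities. Take $F(w)=\sum_{j=1}^dw_1\cdots w_j$. The polynomials $\psi_i(t\mathbf 1)=\sum_{j\ge i}t^{j-1}$ span all polynomials of degree less than $d$.

An identity $\phi=\sum_{j\le k}c_j\psi(t_j\mathbf 1)$ is therefore a quadrature rule that is exact in all these degrees. Such a rule returns zero on $\prod_j(t-t_j)^2$, whose integral is positive. Hence $2k\ge d$. With common probabilities, the worst case is exactly $\lceil d/2\rceil$ terms, even when they are tuned to the game.

### 4.2 A Six-Feature Game

The idea of the lower bounds is visible in

$$F=y_{00}+y_{10}x_1+y_{01}x_2+y_{11}x_1x_2.$$

On the four $y$-features, Preference Banzhaf and Shapley are respectively

$$\begin{pmatrix}1&x_2\\x_1&x_1x_2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix}.$$

The first matrix always has rank one and the second has rank two, so one term is not enough. Appendix A extends this idea. There, almost all coordinates of $\psi(w)$ are determined by about $\log_2d$ numbers, while the same coordinates of $\phi$ can be prescribed freely.

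### 4.3 Binary Tensors

The lemma behind Theorem 1 (Lemma 3 below) applies to any multi-affine map. For $w\mapsto\bigotimes_{i=1}^n(1,w_i)$, it shows that every real $2\times\dots\times2$ tensor of order $n$ has real rank at most $(1+o(1))2^n/n$. This matches the lower bound $2^n/(n+1)$ from counting parameters. The best earlier asymptotic bound we know is $2\lceil2^n/(n+1)\rceil$ [13, 17].

## 5 Conclusion

Feature-wise probabilities reduce the worst-case length of an exact linear representation of the Shapley value from $\lceil d/2\rceil$ to $(1+o(1))\,d/\log_2d$. No rule for selecting preferences can improve on this, even for monotone games. At the intermediate precisions of Theorem 3(b), feature-wise probabilities give no asymptotic worst-case gain.

## 6 Limitations and Future Directions

Theorem 1 does not control the size or sign of the coefficients, so it does not give a stable estimator. For exact *convex* combinations, our results only place the worst case between $(1-o(1))\,d/\log_2d$ and $\lceil d/2\rceil$.

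Theorem 3 does not cover errors larger than $d^{-12}$, an exponent we have not optimized. It gives leading constants only in the ranges (b) and (c). Finally, the hard games have high-order interactions, so they do not conflict with the agreement between Banzhaf and Shapley values observed on real models.

## A Construction Details

Write $\tau_n(t)=T_n(2t-1)$, where $T_n$ is the Chebyshev polynomial of degree $n$.

### A.1 Chebyshev Games

**Lemma 1.** *Let $0<\eta\le1/2$, and let $b\ge1$ and $0\le n\le\eta b$ be integers. There is a multi-affine function $U_{n,b}$ of $b$ variables with $U_{n,b}(t\mathbf 1)=\tau_n(t)$ and*

$$\max_{[0,1]^b}|U_{n,b}|\le C_\eta\exp\!\left(\frac{n^2}{2(1-\eta)^2b}\right),\qquad C_\eta=\sqrt{2\pi/\eta}.$$

*Proof.* Let $H(z)=(1+z)^{b+n}(1-z)^{b-n}=\sum_lh_lz^l$. For $t=\cos^2\theta$,

$$\tau_n(t)=\operatorname{Re}\left[(\cos\theta+i\sin\theta)^{b+n}(\cos\theta-i\sin\theta)^{b-n}\right]=\sum_{j=0}^b(-1)^jh_{2j}\,t^{b-j}(1-t)^j.$$

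Give $U_{n,b}$ the value $(-1)^jh_{2j}/\binom bj$ at each vertex with $j$ zeros. It then has the required diagonal, and it suffices to bound these vertex values. For $j\in\{0,b\}$ they have modulus one.

For $0<j<b$, set $q=j/b$ and $\kappa=2\sqrt{q(1-q)}$. Let $z=\sqrt{q/(1-q)}\,e^{i\varphi}$ and $x=\kappa\cos\varphi$. Then $|1\pm z|^2=(1\pm x)/(1-q)$, so

$$\frac{|H(z)|}{|z|^{2j}}=q^{-j}(1-q)^{j-b}\,(1+x)^n(1-x^2)^{(b-n)/2}.$$

We bound the two factors. The standard binomial estimate [18, Lemma 17.5.1] gives

$$q^{-j}(1-q)^{j-b}\le\sqrt{8bq(1-q)}\binom bj=\kappa\sqrt{2b}\binom bj.$$

With $b'=(1-\eta)b\le b-n$, completing the square gives

$$(1+x)^n(1-x^2)^{(b-n)/2}\le e^{nx-b'x^2/2}\le\exp\!\left(\frac{n^2}{2(1-\eta)b'}\right)e^{-\eta b'x^2/2}.$$

Since $\sin\varphi\ge2\varphi/\pi$ on $[0,\pi/2]$, the mean of $e^{-\eta b'x^2/2}$ over $\varphi$ is at most

$$\int_0^\infty e^{-\eta b'\kappa^2y^2/2}\,dy=\frac1\kappa\sqrt{\frac\pi{2\eta b'}}.$$

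Cauchy's formula for $h_{2j}$ now gives the claim, with prefactor $\sqrt{\pi/(\eta(1-\eta))}\le C_\eta$. ∎

### A.2 Many Degrees from Few Blocks

Fix an integer $D\ge2$ and let $s=\lceil\log_2D\rceil$. Put $n_j=2^{j-1}$ for $1\le j<s$, and $n_s=D-2^{s-1}$. These positive integers sum to $D-1$.

**Lemma 2.** *There are multi-affine polynomials $Q_0,\dots,Q_{D-1}$ in $s$ variables with $Q_n(\tau_{n_1},\dots,\tau_{n_s})=\tau_n$. The absolute values of the coefficients of each $Q_n$ sum to at most $3^s$.*

*Proof.* Let $D_j=1+n_1+\dots+n_j$, so that $n_j\le D_{j-1}$. Start with $Q_0=1$. At step $j$, for $D_{j-1}\le n<D_j$, put $a=n-n_j$, which satisfies $0\le a<D_{j-1}$.

If $a=0$, set $Q_n=u_j$. Otherwise $|n_j-a|<D_{j-1}$, and we set

$$Q_n=2u_jQ_a-Q_{|n_j-a|}.$$

The earlier polynomials do not involve $u_j$, so $Q_n$ is multi-affine. By induction its absolute coefficient sum is at most $3^j$. The required identity follows from $2T_aT_b=T_{a+b}+T_{|a-b|}$. ∎

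### A.3 The Main Construction

Fix also integers $L\ge1$ and $\lambda\ge2$ with $(2\lambda+L)D\le d$. Take disjoint blocks of features $X_0,\dots,X_s$ with $|X_0|=\lambda D$ and $|X_j|=\lambda n_j$. They use $2\lambda D-\lambda$ features, so at least $LD+1$ features remain. Write $x$ for the block variables, and put $u_j(x)=U_{n_j,\lambda n_j}(x_{X_j})$ for $1\le j\le s$.

Let $Z\in\mathbb R^{L\times D}$ be any matrix, with columns indexed by $0\le n<D$. The Gram matrix of $\tau_0,\dots,\tau_{D-1}$ is invertible. Hence for each row $l$ there is a polynomial $p_l=\sum_{n<D}a_{ln}\tau_n$ with

$$\int_0^1p_l\,\tau_n\,dt=Z_{ln}\qquad(0\le n<D).$$

Define

$$P_l(x)=\sum_{n<D}a_{ln}U_{n,\lambda D}(x_{X_0}),\qquad G_{ln}(x)=P_l(x)\,Q_n(u_1(x),\dots,u_s(x)).$$

The blocks are disjoint, so $G$ is multi-affine. Since $G_{ln}(t\mathbf 1)=p_l(t)\tau_n(t)$,

$$\int_0^1G(t\mathbf 1)\,dt=Z.\tag{4}$$

On the other hand, every linear combination of at most $k$ values of $G$ lies in

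$$\Sigma_k=\Big\{\Big(\sum_{j=1}^k\alpha_{jl}\,Q_n(\beta_j)\Big)_{l,n}:\ \alpha_j\in\mathbb R^L,\ \beta_j\in\mathbb R^s\Big\}.\tag{5}$$

The set $\Sigma_k$ **does not depend on $Z$**. It is closed under real scaling, and it is the image of a polynomial map of degree at most $s+1$ in $k(L+s)$ variables.

### A.4 Making a Game Monotone

Suppose a game $f$ has $f(\emptyset)=0$ and $|f|\le M$, where $M>0$. Define

$$v(S)=\frac{|S|}{2d}+\frac{f(S)}{4dM}.\tag{6}$$

Marginal contributions of $f$ are at least $-2M$, so $v$ is monotone. Also $v(\emptyset)=0$ and $v(N)\le1$. Each Shapley or Preference Banzhaf vector of $v$ is the corresponding vector of $f$ divided by $4dM$, plus $\mathbf 1/(2d)$.

## B Proofs

### B.1 Proof for Theorem 1

**Lemma 3.** *Let $g:\mathbb R^n\to E$ be a multi-affine map whose values span the real vector space $E$, with $\dim E\le m$. Let $W\subseteq\mathbb R^n$ be nonempty and open. Then every vector of $E$ is a linear combination of at most*

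$$\left(1+O\!\left(\frac{(\log\log m)^2}{\log m}\right)\right)\frac m{\log_2m}$$

*values $g(w)$ with $w\in W$. The implied constant is absolute.*

To deduce Theorem 1, take $g(w)=(1,\psi(w))$ and $m=d+1$. By (2), the vector $(1,\phi)$ lies in the span of the values of $g$. Its first coordinate forces $\sum_jc_j=1$.

*Proof of Lemma 3.* Call a finite list of pairs $(c_j,w^j)$ a *relation* if $c_j\ne0$, $w^j\in W$, and $\sum_jc_jg(w^j)=0$. Points may repeat. The *tangent space* of a relation is the span of all the vectors $g(w^j)$ and $\partial_ig(w^j)$. Concatenating relations adds their tangent spaces.

**Step 1: it suffices to find a short relation with tangent space $E$.** Consider the map $(c_j,w^j)_j\mapsto\sum_jc_jg(w^j)$. At such a relation its value is zero, and its differential is surjective because every $c_j$ is nonzero. By the submersion theorem, its image contains a neighborhood of zero. The image is closed under scaling, so it is all of $E$.

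**Step 2: a basis indexed by a down-closed family.** Let $T\subsetneq E$ be a subspace, and let $\bar g$ be $g$ modulo $T$. Write $\partial_A=\prod_{i\in A}\partial_i$. We claim that there are a point $w\in W$ and a family $\mathcal A$, closed under taking subsets, such that $(\partial_A\bar g(w))_{A\in\mathcal A}$ is a basis of $E/T$.

View the $\partial_A\bar g$ as vectors over the field of rational functions in $w$. They have full rank, since their values at zero are the coefficients of $\bar g$. Order the sets $A$ by $\sum_{i\in A}2^i$. Let $\mathcal A$ consist of the sets whose vector is not in the span of the earlier vectors. These sets index a basis over the field.

Suppose $A\notin\mathcal A$, so that $\partial_A\bar g=\sum_{B<A}r_B\,\partial_B\bar g$ with rational functions $r_B$. For $i\notin A$, differentiating and using $\partial_i^2\bar g=0$ gives

$$\partial_{A\cup i}\bar g=\sum_{B<A}(\partial_ir_B)\,\partial_B\bar g+\sum_{B<A,\ i\notin B}r_B\,\partial_{B\cup i}\bar g.$$

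Every set on the right precedes $A\cup i$, so $A\cup i\notin\mathcal A$. Thus $\mathcal A$ is closed under subsets. The determinant of the basis is a nonzero polynomial, so it is nonzero at some $w\in W$.

**Step 3: box relations.** Fix this $w$ and a set $J\in\mathcal A$ of size $a$. Choose $\rho>0$ so that $w+\rho\sigma\in W$ for all $\sigma\in\{\pm1\}^J$, extended by zero outside $J$. For any multi-affine $h$ and any $B\subseteq J$,

$$2^{-a}\sum_\sigma\Big(\prod_{i\in B}\sigma_i\Big)h(w+\rho\sigma)=\rho^{|B|}\,\partial_Bh(w).\tag{7}$$

Take $h=g$ and $B=\emptyset$. The $2^a$ corners with coefficient $2^{-a}$, together with the center $w$ with coefficient $-1$, form a relation of length $2^a+1$. This relation holds in $E$ itself.

Applying (7) to $g$ and to $\partial_ig$ shows that its tangent space contains $\partial_Bg(w)$ and $\partial_{B\cup i}g(w)$ for all $B\subseteq J$ and $i\notin J$. Put

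$$\deg J=|\{i\notin J:J\cup i\in\mathcal A\}|.$$

Since $\mathcal A$ is closed under subsets, at least $2^a(1+\deg J)$ of these index sets belong to $\mathcal A$. Adding the tangent space to $T$ therefore raises the dimension by at least

$$\frac{2^a}{2^a+1}\,(1+\deg J)\quad\text{per term of the relation.}\tag{8}$$

**Step 4: choosing the box.** Let $\ell=\log_2|\mathcal A|=\log_2\dim(E/T)$, and suppose $\ell$ is large. We show that some $J$ makes (8) at least

$$\ell-(1+\log_2\ell)^2-1.\tag{9}$$

Let $r=\deg\emptyset$. The members of $\mathcal A$ use only $r$ elements in total, so $r\ge\ell$. If $r\ge2\ell$, then $J=\emptyset$ works.

Otherwise set $a=\lceil\log_2\ell\rceil$. At most $r^a$ members of $\mathcal A$ have size below $a$, and

$$r^a\le2^{(1+\log_2\ell)^2}<2^\ell.$$

So members of size $a$ exist. Let $J$ have the largest degree among them. Every member of size at least $a$ contains a member $J'$ of size $a$, and at most $2^{\deg J'}$ members contain $J'$. Hence

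$$2^\ell\le r^a+r^a2^{\deg J}\le r^a2^{1+\deg J}.$$

This gives $1+\deg J\ge\ell-(1+\log_2\ell)^2$. Since $2^a/(2^a+1)\ge1-1/\ell$, we obtain (9).

**Step 5: iteration.** Start with the empty relation, and let $T$ be the current tangent space. While $\dim(E/T)\ge m/(\log_2m)^2$, append the box relation from Step 4. Each one gains at least $\log_2m-O((\log\log m)^2)$ dimensions per term, and the total gain is at most $m$.

Then append relations with $J=\emptyset$ until $T=E$. Each has two terms and gains at least one dimension. The total length is at most

$$\frac m{\log_2m-O((\log\log m)^2)}+\frac{2m}{(\log_2m)^2}.$$

Step 1 completes the proof. ∎

### B.2 Proof for Theorem 2

Use Appendix A.3 with

$$\lambda=2,\qquad L=\lceil\sqrt{\log_2d}\,\rceil,\qquad D=\lfloor d/(L+4)\rfloor.$$

Let $k$ be the largest integer with $k(L+s)<LD$. Then $k\ge(1-O(1/\sqrt{\log d}))\,d/\log_2d$.

**Choosing the target.** The set $\Sigma_k$ is a polynomial image of a space of dimension less than $LD$, so it lies in a proper algebraic subset of $\mathbb R^{LD}$. It is also closed under scaling. We can therefore choose a Euclidean unit vector $Z$ at distance $\theta>0$ from $\Sigma_k$.

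For $\sigma\in\Sigma_k$, let $\sigma^\perp$ be its component orthogonal to $Z$. Then

$$\|\sigma^\perp\|_2\ge\theta\,|\langle\sigma,Z\rangle|.\tag{10}$$

Indeed, if $\langle\sigma,Z\rangle\ne0$, then $\sigma/\langle\sigma,Z\rangle$ lies in $\Sigma_k$ and differs from $Z$ by $\sigma^\perp/\langle\sigma,Z\rangle$.

**The game.** Define a linear map $\Lambda:\mathbb R^{LD}\to\mathbb R^{LD+1}$ in two stages. First fix $Z$ and multiply its orthogonal complement by $1/(\delta\theta)$. Then apply an isometry onto the hyperplane of vectors with coordinate sum zero.

Build $G$ from $Z$. Take a set $Y$ of $LD+1$ unused features, with variables $y$, and let $f$ be the game with extension

$$F(x,y)=\langle y,\Lambda G(x)\rangle.$$

Any remaining features are null players.

**Its Shapley value.** Since $\langle\mathbf 1,\Lambda G(x)\rangle$ is identically zero, all derivatives of $F$ in $x$ vanish when $y=t\mathbf 1$. By (2) and (4), $\phi$ equals $\Lambda Z$ on $Y$ and zero elsewhere. In particular $\Pi\phi=\phi$ and $\|\phi\|_2=1$.

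**Its combinations.** A combination $\hat\phi$ with at most $k$ terms restricts to $\Lambda\sigma$ on $Y$, for some $\sigma\in\Sigma_k$. By (10),

$$|\langle\Pi\hat\phi,\Pi\phi\rangle|=|\langle\sigma,Z\rangle|\le\frac{\|\sigma^\perp\|_2}{\theta}\le\delta\|\Lambda\sigma\|_2\le\delta\|\Pi\hat\phi\|_2.$$

The last step holds because $\Lambda\sigma$ has coordinate sum zero, so subtracting a constant from its coordinates cannot decrease its norm.

Finally apply (6). This rescales all centered attribution vectors by the same positive factor, so the inequality also holds for the resulting monotone game. ∎

### B.3 Proof for Theorem 3

**Upper bounds.** Let $v$ take values in $[0,1]$, and expand $\psi_i(t\mathbf 1)=\sum_{n<d}b_n\tau_n(t)$. For complex $t$, equation (1) gives

$$|\psi_i(t\mathbf 1)|\le(|t|+|1-t|)^{d-1}.$$

If $2t-1=\cos\zeta$ with $\operatorname{Im}\zeta=\theta$, then $|t|+|1-t|=\cosh\theta\le e^{\theta^2/2}$. Shifting the contour in the Fourier integral for $b_n$ gives $|b_n|\le2e^{-n\theta+d\theta^2/2}$. With $\theta=n/d$, this is $2e^{-n^2/(2d)}$.

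The $k$-point Gauss–Legendre rule on $[0,1]$ is exact below degree $2k$. Its weights are positive and sum to one, so its error on any $\tau_n$ is at most 2. Its error in each coordinate of (2) is thus at most $4d\,e^{-2k^2/d}$. Hence

$$R_d(\epsilon)\le\Big\lceil\sqrt{\tfrac d2\ln(4d/\epsilon)}\Big\rceil.$$

Together with Theorem 1, this proves all three upper bounds.

**A general lower bound.** Put $c_\eta=7+\log_2(3C_\eta)$, and note that $c_{1/2}<11$.

**Lemma 4.** *Let $0<\eta\le1/2$. Let $D,L,\lambda$ be as in Appendix A.3, with $\lambda\ge1/\eta$. Suppose*

$$\ln(1/\epsilon)\ge\frac D{(1-\eta)^2\lambda}+c_\eta\ln d.\tag{11}$$

*If every monotone game with values in $[0,1]$ has a $k$-term combination with $\|\hat\phi-\phi\|_\infty\le\epsilon$, then*

$$k(L+s)+1\ge\left(1-\frac{\ln(4e(s+1))}{\ln d}\right)LD=(1-o(1))\,LD.\tag{12}$$

*Proof.* For each $Z\in\{1,\dots,d\}^{L\times D}$, build $G$ as in Appendix A.3. Take $LD$ unused features $y_{ln}$, and let $f$ be the game with extension $\sum_{l,n}y_{ln}G_{ln}(x)$.

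*The size of $f$.* Let $A_l=\sum_n|a_{ln}|$. With norms taken on $[0,1]$,

$$\|p_l\|_2^2=\sum_na_{ln}Z_{ln}\le d\,A_l.$$

The orthonormal Legendre polynomials on $[0,1]$ have supremum norms $\sqrt{2n+1}$. Cauchy–Schwarz therefore gives $\|p_l\|_\infty\le D\|p_l\|_2$. Each Chebyshev coefficient has modulus at most $2\|p_l\|_\infty$, so $A_l\le2D^2\|p_l\|_2$. Combining these bounds gives $A_l\le4D^4d$.

Apply Lemma 1 to each block, and Lemma 2 to $Q_n$. Using $\sum_jn_j<D$ and $LD\le d$, we get

$$|f|\le M:=4D^4d^2\,3^sC_\eta^{s+1}\exp\!\left(\frac D{(1-\eta)^2\lambda}\right).$$

Since $D\le d/5$, we have $32D^4<d^4$ and $s+1\le\log_2d$. Condition (11) then implies $8dM\epsilon<1$.

*Reduction to a covering problem.* Apply the hypothesis to the monotone game (6), and restrict to the features $y_{ln}$. By (4) and (5), some point of $\Sigma_k+\mathbb R\mathbf 1$ is within $4dM\epsilon<1/2$ of $Z$ in every coordinate. This holds for all $d^m$ choices of $Z$, where $m=LD$.

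The set $\Sigma_k+\mathbb R\mathbf 1$ is the image of one polynomial map $\Phi$, of degree at most $s+1$, in $\nu=k(L+s)+1$ variables. If $\nu\ge m$, then (12) holds, so assume $\nu<m$.

*Counting sign patterns.* Warren's theorem [14] states that $h\ge\nu$ real polynomials of degree at most $\Delta$ in $\nu$ variables realize at most $(4e\Delta h/\nu)^\nu$ sign patterns without zeros.

Apply it to the $md$ polynomials $\Phi_{ln}-a-\tfrac12$, for $1\le a\le d$. Wherever $\|\Phi-Z\|_\infty<1/2$, these polynomials are all nonzero and their signs determine $Z$. Therefore

$$d^m\le\left(\frac{4e(s+1)md}\nu\right)^\nu\le d^\nu\,(4e(s+1))^m,$$

where we used $(em/\nu)^\nu\le e^m$. Taking logarithms gives (12). ∎

It remains to choose the parameters. In each case below, $(2\lambda+L)D\le d$, $D\ge2$ and $\lambda\ge1/\eta$ hold for all large $d$.

**Part (a).** Take

$$\eta=\tfrac12,\qquad L=\lceil\log_2d\rceil,\qquad D=\lfloor\min\{K,K^*\}/20\rfloor,\qquad\lambda=\lfloor d/(3D)\rfloor.$$

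For large $d$ we have $\lambda\ge d/(4D)$. The first term on the right of (11) is thus at most $16D^2/d\le\ln(1/\epsilon)/50$. Since $\epsilon\le d^{-12}$, the second is at most $\frac{11}{12}\ln(1/\epsilon)$. So (11) holds. As $s\le L$, equation (12) gives $k\ge(1/2-o(1))D$.

**Part (b).** Fix $0<\eta<1/4$ and take

$$L=\lceil\eta^{-1}\log_2d\rceil,\qquad D=\lfloor(1-2\eta)K\rfloor,\qquad\lambda=\lfloor(d-LD)/(2D)\rfloor.$$

The assumptions give $LD=o(d)$, so $\lambda=(1+o(1))\,d/(2D)$. The right side of (11) equals

$$\left(\frac{(1-2\eta)^2}{(1-\eta)^2}+o(1)\right)\ln(1/\epsilon),$$

so (11) holds for large $d$. As $s\le\eta L$, equation (12) gives

$$k\ge(1-o(1))\,\frac{1-2\eta}{1+\eta}\,K.$$

Since $\eta$ is arbitrary, part (b) follows.

**Part (c).** Fix $0<\beta<1$ and take

$$\eta=\tfrac12,\qquad L=\lceil\beta\log_2d\rceil,\qquad\lambda=\lceil\beta L\rceil,\qquad D=\lfloor d/(L+2\lambda)\rfloor.$$

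The right side of (11) is $O_\beta(d/\log^2d)$, so (11) holds for large $d$. Equation (12) gives

$$k\ge(1-o(1))\,\frac{K^*}{(1+2\beta)(1+\beta)}.$$

Since $\beta$ is arbitrary, part (c) follows. ∎
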